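# Controlled Lagrangians and the Residual Force for Prescribed Discretizations of Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete potential shaping with time step $h$ leaves a non-conservative force $w_k=O(h^3)$ in the closed-loop equations. We ask how far this force can be reduced when the discrete plant and its configuration variables are prescribed. For analytic systems with one degree of underactuation that satisfy a nondegeneracy condition, it is reduced to $\exp(-h^{-1/6})$ near the equilibrium for small $h$. This holds for every analytic, symmetric, reversible discretization, including exact sampling with piecewise constant inputs. For the midpoint and sampled cart-pendulum with a quadratic shaped potential, any power of $h$ is attained on compact subsets of the whole operating range. With two or more degrees of underactuation and nontrivial kinetic shaping, no second-order accurate controlled Lagrangian improves on $h^3$ for almost any polynomial perturbation of the midpoint rule of sufficiently high degree.

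## I. Introduction

The method of controlled Lagrangians stabilizes a mechanical system by a feedback whose closed loop is again Lagrangian. Its matching theory was worked out in Bloch, Leonard, and Marsden [7], Bloch, Chang, Leonard, and Marsden [3], and Auckly, Kapitanski, and White [1]. Systems with one degree of underactuation were studied further in Gharesifard [10], and the link with the inverse problem of the calculus of variations in Farré Puiggalí and Mestdag [9].

Bloch, Leok, Marsden, and Zenkov [4], [5], [6] carried the method over to discrete mechanics. They apply the midpoint rule to both the original and the controlled Lagrangian. With potential shaping the resulting systems no longer match, and a force $w_k$ has to be inserted in the shape equation. This force disappears when the inertia matrix is constant. They describe it as necessary, and for that pair of discrete Lagrangians it is.

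The plant is given, however, while the controlled Lagrangian belongs to the designer. *Is the force still necessary if the plant and its configuration variables are kept, and the controlled Lagrangian and the feedback are corrected?* The first correction already has to solve an equation containing the derivative along the closed-loop flow. That flow is recurrent near the equilibrium, so one expects resonances and small divisors.

We show that for analytic systems with one degree of underactuation, a nondegeneracy condition eliminates this difficulty, and the force can locally be made smaller than every power of $h$. For the systems of [5] the condition says that the inertial coupling has nonzero derivative at the equilibrium. Thus the variable inertia that produces the force also makes it removable to all orders. We also show that the condition cannot simply be dropped, and that the conclusion fails for higher underactuation.

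Earlier work on sampled implementations has other targets. Grüne, Worthmann, and Nešić [11] determine when a held feedback reproduces the continuous trajectories to a prescribed order. Kotyczka and Thoma [12] shape the energy using a second-order symplectic prediction model, and Mattioni, Moreschini, Monaco, and Normand-Cyrot [14] reproduce the evolution of a storage function. Barbero-Liñán, Farré Puiggalí, Ferraro, and Martín de Diego [2] characterize variational difference equations. We know of no published result that lowers the order of $w_k$ for a prescribed plant with variable inertia. We borrow the idea of correcting the data of a discretization from Chartier, Hairer, and Vilmart [8], the stopped iteration from Neishtadt [15], and the treatment of evolution equations in scales of spaces from Ovsyannikov [16].

Sections II and III set up the problem. The main theorem is proved in Section IV and applied to stabilization in Section V. Section VI treats the cart-pendulum system, and Section VII gives the obstructions.

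## II. An Overview of Discrete Plants

Let $Q\subset\mathbb R^n$ be open and write $z=(q,v)\in TQ$. Consider
$$
L=\tfrac12 g(v,v)-V(q),\qquad \frac{d}{dt}L_v-L_q=F(q)u,\qquad u\in\mathbb R^{n-r},\tag{1}
$$
with $g$ positive-definite, $F(q)$ injective, and $1\le r<n$. *All continuous-time data in this paper are real analytic.* The *unactuated directions* form the distribution $\mathcal U=\ker F^T$, and its rank $r$ is the *degree of underactuation*. We write (1) as
$$
\dot z=f(z,u)=\big(v,\;a_L(z)+g^{-1}Fu\big).
$$
Functions on $TQ$ are called *even* or *odd* with respect to $\iota(q,v)=(q,-v)$. We use the notation $z_{k+1/2}=(z_k+z_{k+1})/2$ and $\Delta z_k=z_{k+1}-z_k$.

**Definition 1.** A *discrete plant* is a family of maps
$$
z_{k+1}=\Phi_h(z_k,u_k)=z_k+hf(z_k,u_k)+O(h^2),
$$
analytic in $(z,u,h)$ near $h=0$, that is symmetric and reversible: for each fixed $u$, $\Phi_h^{-1}=\Phi_{-h}=\iota\circ\Phi_h\circ\iota$.

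By the implicit function theorem, in any coordinates on $Q$ a discrete plant takes the form
$$
\Delta z_k=hf_h(z_{k+1/2},u_k),\qquad f_0=f,\quad f_{-h}=f_h,\quad f_h(\iota z,u)=-\iota f_h(z,u).\tag{2}
$$

One example is the *sampled plant*, the exact time-$h$ flow of (1) with $u$ held constant. This is the system on which a digital controller acts.

Another is a *variational plant*. Let $L^d=h\,\ell(q_{k+1/2},\Delta q_k/h,h^2)$, where $\ell$ is analytic, even, and equal to $L$ at $h=0$. Put
$$
g(q_k)v_k=-D_1L^d-\tfrac h2F(q_k)u_k,\qquad g(q_{k+1})v_{k+1}=D_2L^d+\tfrac h2F(q_{k+1})u_k .
$$
These formulae parametrize $(z_k,z_{k+1})$ by $(q_{k+1/2},\Delta q_k/h)$. Changing the sign of $h$, or of the second parameter, gives the symmetries in Definition 1. The positions satisfy
$$
D_2L^d(q_{k-1},q_k)+D_1L^d(q_k,q_{k+1})=-\tfrac h2F(q_k)(u_{k-1}+u_k).\tag{3}
$$
The choice $\ell=L$ is the *midpoint plant* of [5], where the right-hand side of (3) is called the control input.

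We need one fact from Marsden and West [13]. The *exact discrete Lagrangian* of a regular Lagrangian $\Lambda$ is the action of the short trajectory joining $q_k$ to $q_{k+1}$ in time $h$. Its derivatives $-D_1$ and $D_2$ are the momenta $\Lambda_v$ at the two ends of this trajectory.

## III. Matching and the Residual Force

Fix a controlled Lagrangian $\tilde L=\frac12\tilde g(v,v)-\tilde V(q)$ with $\tilde g$ nondegenerate and $d\tilde V(0)=0$. Let $\Gamma$ be its Euler–Lagrange vector field. We assume that $\tilde L$ *matches* (1), that is, $\Gamma(z)=f(z,\bar u(z))$ for a feedback $\bar u$, which is necessarily even.

Following [1], put $\lambda=\tilde g^{-1}g$. Denote the Euler–Lagrange expression of a function $K$ at acceleration $\mathbf a$, and its value along $\Gamma$, by
$$
\mathcal E_0[K]=K_{vv}\mathbf a+K_{vq}v-K_q,\qquad \mathcal E[K]=\Gamma K_v-K_q .
$$
Matching is equivalent to the following identity in $(q,v,\mathbf a)$:
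$$
\langle\mathcal E_0[\tilde L],\lambda Z\rangle=\langle\mathcal E_0[L],Z\rangle,\qquad Z\in\mathcal U.\tag{4}
$$

**Definition 2.** A *discrete controlled Lagrangian* is a family $\tilde L^d=h\,\tilde\ell_h(q_{k+1/2},\Delta q_k/h)$ such that $\tilde\ell_h=\tilde L+O(h^2)$, with every derivative, on an open set independent of $h$. Given also a feedback $u_k=u_h(z_k)$, bounded uniformly in $h$, the *residual force* along a closed-loop motion of the plant is
$$
w_k=D_2\tilde L^d(q_{k-1},q_k)+D_1\tilde L^d(q_k,q_{k+1}).\tag{5}
$$
An estimate for $w_k$ holds *on* a set if it holds whenever $z_{k-1}$ belongs to that set.

Let $\nabla$ and $\tilde\nabla$ be the Levi-Civita connections of $g$ and $\tilde g$.

**Definition 3.** Let $r=1$. The matching is *nondegenerate* if there are a local generator $Z$ of $\mathcal U$ and a hyperplane $H\subset T_0Q$, transverse to $Y=\lambda Z$, with the following property. The map $H\to H$ that sends $v$ to the projection of $\tilde\nabla_vY$ along $Y$ has its spectrum in the open right half-plane.

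Tilting $H$ changes this map by a linear state feedback. By pole placement, the condition holds whenever $Y(0)$ is a cyclic vector of $\tilde\nabla Y(0)$.

For $n=2$ the condition does not depend on $\tilde L$. Let $X=g^{-1}F$, so that $\tilde g(Y,X)=g(Z,X)=0$. By matching, the values of $\tilde\nabla-\nabla$ are multiples of $X$. Hence
$$
\tilde g(\tilde\nabla_vY,X)=-g(Z,\tilde\nabla_vX)=-g(Z,\nabla_vX).
$$
Since the line $H$ and the sign of $Z$ are free, *nondegeneracy means that $\nabla_vX$ is not a multiple of $X$ for some $v\in T_0Q$.*

The systems considered in [5] have $F=ds$ and
$$
L=\tfrac12\big(\alpha\dot\phi^2+2\beta(\phi)\dot\phi\dot s+\gamma\dot s^2\big)-V_1(\phi)-V_2(s).\tag{6}
$$
Here $X$ is proportional to $\alpha\partial_s-\beta\partial_\phi$, and $g(\partial_\phi,\nabla_v(\alpha\partial_s-\beta\partial_\phi))=-\alpha\beta'\,d\phi(v)$. Nondegeneracy is therefore the condition $\beta'(0)\ne0$.

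Where $\beta\neq0$, introduce
$$
x=\int_0^\phi\beta,\qquad \mu=\frac{\alpha}{\beta^2},\qquad \mu_c=\frac{\sigma-1}{\sigma\gamma},\qquad \nu=\rho\gamma,\qquad y=s+\Big(\mu_c-\frac1\nu\Big)x,
$$
where $\sigma,\rho$ are the gains of [3], [5]. The controlled Lagrangian given by the general formula in [5, Section III] becomes
$$
\tilde L=\tfrac12\big(\mu-\mu_c+1/\nu\big)\dot x^2+\dot x\dot y+\tfrac12\nu\dot y^2-V_1-V_\varepsilon(y).\tag{7}
$$
Identity (4) holds with $Z=\beta^{-1}\partial_\phi$ and with $Y=\partial_x$ taken at fixed $y$. The energy of (7) has a nondegenerate maximum at the equilibrium if
$$
\mu(0)<\mu_c,\qquad \nu<0,\qquad V_1''(0)<0,\qquad V_\varepsilon''(0)<0.\tag{8}
$$
These are the stability conditions of [5].

## IV. Discrete Matching Beyond All Orders

We look for a triple $W=(K,\pi,\upsilon)$, depending on $h$, with $K$ and $\upsilon$ even and $\pi$ odd. Put
$$
\Lambda=\tilde L+K,\qquad \Psi(q,v)=(q,v+\pi(q,v)),\qquad U=\bar u+\upsilon .
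$$
*The map $\Psi$ does not change the configuration variables.* Let $\varphi_t$ be the Euler–Lagrange flow of $\Lambda$, let $\Psi_\pm=\Psi\circ\varphi_{\pm h/2}$, and define the *defect*
$$
E_h(W)=\frac{\Psi_+-\Psi_-}{h}-f_h\Big(\frac{\Psi_++\Psi_-}{2},U\Big).\tag{9}
$$
It is even in $h$, and $E_0(0)=0$. Since $\Psi_\pm\circ\iota=\iota\circ\Psi_\mp$, formula (2) shows that its $q$-component is odd and its $v$-component is even.

**Lemma 4.** *Suppose that on a fixed neighborhood of a compact set $\mathcal K\subset TQ$ we have $W=O(h^2)$ with every derivative, and $|E_h(W)|\le e_*$. For small $h$, the exact discrete Lagrangian of $\Lambda$ is a discrete controlled Lagrangian. With the feedback $u_h=U\circ\varphi_{h/2}\circ\Psi^{-1}$, we have $w_k=O(e_*)$ on $\mathcal K$. Moreover, near $\mathcal K$ the states $\zeta_k=\Psi^{-1}(z_k)$ satisfy*
$$
\zeta_{k+1}=\varphi_h(\zeta_k)+O(he_*).\tag{10}
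$$

*Proof.* Parametrize short trajectories of $\Lambda$ by their state $\zeta$ at the middle time. Then $(q_{k+1/2},\Delta q_k/h)=\zeta+O(h^2)$ and the action is $h(\Lambda(\zeta)+O(h^2))$, with every derivative. This proves the first claim.

The map $z\mapsto z-z_k-hf_h((z_k+z)/2,u_k)$ has derivative $I+O(h)$ and vanishes at $z_{k+1}$. Its value at $\Psi(\varphi_h\zeta_k)$ is $hE_h(W)(\varphi_{h/2}\zeta_k)$. This gives (10).

The base point of $\zeta_k$ is $q_k$. The mean velocity of a trajectory over time $h$, as a function of its initial velocity, is $C^1$-close to the identity. By (10), the trajectory of $\Lambda$ joining $q_k$ to $q_{k+1}$ therefore starts within $O(e_*)$ of $\zeta_k$ and ends within $O(e_*)$ of $\zeta_{k+1}$. The same holds for the preceding step. The two terms in (5) are thus $\pm\Lambda_v(\zeta_k)+O(e_*)$. ∎

For the rest of this section, let $r=1$. The derivative of $E_0$ at $W=0$ is
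$$
\mathcal DW=\big(-\pi,\;\Gamma\pi-(\partial_va_L)\pi-\tilde g^{-1}\mathcal E[K]-g^{-1}F\upsilon\big).
$$
To solve $\mathcal DW=(e_1,e_2)$ with $e_1$ odd and $e_2$ even, set $\pi=-e_1$. What remains is
$$
\tilde g^{-1}\mathcal E[K]+g^{-1}F\upsilon=e_3,\qquad e_3=\Gamma\pi-(\partial_va_L)\pi-e_2,\tag{11}
$$
and $e_3$ is even. The range of $g^{-1}F$ is the $g$-orthogonal complement of $Z$. So (11) determines a unique, even $\upsilon$ as soon as the even function $K$ solves
$$
\mathcal MK:=\langle\mathcal E[K],Y\rangle=R,\tag{12}
$$
where $R=g(e_3,Z)$. The next lemma solves (12) with no assumption on the closed-loop frequencies.

**Lemma 5.** *Let the matching be nondegenerate. There are arbitrarily small nested complex neighborhoods $\Omega_\tau$ of $0\in TQ$, $0<\tau\le1$, with $\operatorname{dist}(\Omega_{\tau-\delta},\partial\Omega_\tau)\ge c\delta$, such that the following holds. For each even holomorphic $R$ on $\Omega_\tau$, equation (12) has an even holomorphic solution with*
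$$
\|K\|_{\tau-\delta}\le C\delta^{-4}\|R\|_\tau,\qquad 0<\delta<\tau,
$$
*where $\|\cdot\|_\tau$ is the supremum over $\Omega_\tau$. The solution is linear in $R$, commutes with restriction, and is real when $R$ is.*

*Proof.* Choose coordinates $(x,y)\in\mathbb R\times\mathbb R^{n-1}$ with $Y=\partial_x$ and $H=\ker dx(0)$. Denote the velocities by $(\xi,\eta)$. Then
$$
\Gamma=\xi\partial_x+\eta\cdot\partial_y+a\,\partial_\xi+b\cdot\partial_\eta,\qquad \mathcal MK=\Gamma K_\xi-K_x,
$$
where $a$ and $b$ are even polynomials of degree at most two in the velocities. The vector
$$
b_\xi=N(q)\eta+\xi N_0(q)
$$
is the $y$-component of $-2\tilde\nabla_vY$. Hence the spectrum of $N(0)$ lies in the open left half-plane. After a linear change of $y$ we have $N(0)+N(0)^T<0$. For some $\kappa>0$ and all sufficiently small $\varrho$ it follows that
$$
|e^{tN(q)}|\le e^{-\kappa t}\qquad\text{for }t\ge0\text{ and complex }|x|,|y|\le2\varrho .
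$$

*Reduction to an evolution equation.* Let $\mathcal I=\int_0^\xi$ and write $K=K_0+\xi K_1+\mathcal I^2G$, with $K_0,K_1$ independent of $\xi$. The $\xi$-derivative of (12) is
$$
\xi G_x+b_\xi\cdot\partial_\eta K_1=R_\xi-\mathcal BG,\tag{13}
$$
where
$$
\mathcal B=\eta\cdot\partial_y+a\,\partial_\xi+b\cdot\partial_\eta+a_\xi+b_\xi\cdot\partial_\eta\,\mathcal I .
$$
The operator $\mathcal B$ contains no $x$-derivative and takes even functions to odd ones.

For odd $\chi$ define
$$
T\chi=-\int_0^\infty\chi(q,0,e^{tN(q)}\eta)\,dt,\qquad S\chi=\frac{\chi-\chi|_{\xi=0}}{\xi}-N_0\cdot\partial_\eta T\chi .
$$
The integral converges because $\chi(q,0,0)=0$. The function $T\chi$ is odd, $S\chi$ is even, and $N\eta\cdot\partial_\eta T\chi=\chi|_{\xi=0}$. Therefore
$$
\chi=\xi\,S\chi+b_\xi\cdot\partial_\eta T\chi.\tag{14}
$$
By (14), equation (13) holds if
$$
G_x=S(R_\xi-\mathcal BG),\qquad K_1=T(R_\xi-\mathcal BG).\tag{15}
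$$
In that case $\mathcal M(\xi K_1+\mathcal I^2G)-R$ is independent of $\xi$. We let $K_0$ be its integral in $x$ from $0$. Since $\mathcal MK_0=-\partial_xK_0$, this solves (12).

*Bounds for $S$ and $\mathcal B$.* For $0\le\tau\le1$ let
$$
B_\tau=\{\max(|y|,|\xi|,|\eta|)<\varrho(1+\tau)\}.
$$
For fixed $x$, expand $\chi=\sum_d\chi_d$ in homogeneous polynomials in the velocities, and put $|\chi|_\tau=\sum_d\sup_{B_\tau}|\chi_d|$.

The bound on $e^{tN}$ gives $\sup|T\chi_d|\le(\kappa d)^{-1}\sup|\chi_d|$. Differentiating a homogeneous polynomial of degree $d$ in $\eta$ multiplies its supremum by at most $Cd$, by Cauchy's estimate on the ball dilated by $1+1/d$. These two factors cancel. The difference quotient in $S$ is bounded by the maximum principle in $\xi$. Thus $S$ and $T$ are bounded for $|\cdot|_\tau$, uniformly in $\tau$ and $|x|\le\varrho$.

The operator $\mathcal I$ and multiplication by the coefficients of $\mathcal B$ are also bounded. Cauchy's estimate now gives
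$$
|S\mathcal BG|_{\tau'}\le \frac{C_0}{\tau-\tau'}\,|G|_\tau,\qquad \tau'<\tau .
$$

*Solution of (15).* Put $\varsigma=\min\{\varrho,1/(2eC_0)\}$ and
$$
\Omega_\tau=\{|x|<\varsigma\tau,\ (y,\xi,\eta)\in B_{\tau-|x|/\varsigma}\},\qquad [\chi]_\tau=\sup_{|x|<\varsigma\tau}|\chi(x,\cdot)|_{\tau-|x|/\varsigma}.
$$
Let $\mathcal J=\int_0^x$, taken along the segment. All the operators above preserve holomorphy on $\Omega_\tau$. Define
$$
G=\sum_{j\ge0}(-\mathcal JS\mathcal B)^j\mathcal JSR_\xi .
$$
In the $j$th term, fix the innermost integration variable $x'$. The other variables range over a simplex of volume $|x-x'|^j/j!$. The indices of the norms at $x'$ and at $x$ differ by $|x-x'|/\varsigma$, and we divide this gap equally among the $j$ factors $S\mathcal B$. Their total contribution is at most
$$
\frac{|x-x'|^j}{j!}\Big(\frac{C_0\,j\,\varsigma}{|x-x'|}\Big)^j\le2^{-j}.
$$
Hence $[G]_\tau\le C[R_\xi]_\tau$ for every $\tau$.

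It remains to compare the norms. Clearly $\|\chi\|_\tau\le[\chi]_\tau$. Also $\|\chi_d\|_{\tau-\delta}\le(1-\delta/2)^d\|\chi\|_\tau$, so $[\chi]_{\tau-\delta}\le2\delta^{-1}\|\chi\|_\tau$. The series therefore converges locally uniformly, and its sum is even and solves (15). The estimate for $G$ loses one power of $\delta$ to this comparison and one to $R_\xi$. The formulae for $K_1$ and then $K_0$ each lose one more. ∎

**Theorem 6.** *Let the analytic system (1) have one degree of underactuation, and let the matching be nondegenerate. For every discrete plant there are a neighborhood $\mathcal O$ of $0\in TQ$ and $h_0>0$ such that, for $0<h<h_0$, an analytic discrete controlled Lagrangian and an analytic feedback $u_h=\bar u+O(h)$ give*
$$
|w_k|\le\exp(-h^{-1/6})\quad\text{on }\mathcal O .
$$

*Proof.* Take $\Omega_1$ so small that all data are holomorphic near its closure. Forming $e_3$ in (11) costs one derivative, and recovering $\upsilon$ from $K$ costs two. By Lemma 5, $\mathcal D$ has a right inverse $\mathcal R$, on functions with the parity of the defect, such that
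$$
\|\mathcal RE\|_{\tau-\delta}\le C\delta^{-7}\|E\|_\tau .
$$

Allow $h$ and $W$ to be complex, with $|h|<c\delta$ and $\|W\|_\tau<2c\delta^2$, where $c$ is a small constant. On $\Omega_{\tau-\delta/2}$ the first two derivatives of $W$ are small. The Euler–Lagrange field $\Gamma_\Lambda$ is therefore defined and bounded there, and $\varphi_t$ maps $\Omega_{\tau-\delta}$ into $\Omega_{\tau-\delta/2}$ for $|t|\le|h|$. The first term of (9) equals
$$
\int_{-1/2}^{1/2}(D\Psi\,\Gamma_\Lambda)\circ\varphi_{th}\,dt .
$$
Thus $E_h(W)$ is holomorphic in $(h^2,W)$ and bounded on $\Omega_{\tau-\delta}$, independently of $\delta$.

For $\|W\|_\tau<c\delta^2$, Cauchy's estimate bounds its $W$-derivative by $C\delta^{-2}$. The Schwarz lemma in $(h^2,W)$ then gives
$$
\|(DE_h(W)-\mathcal D)\widehat W\|_{\tau-\delta}\le C\delta^{-4}\big(|h|^2+\|W\|_\tau\big)\|\widehat W\|_\tau.\tag{16}
$$

Return to real $h$. Set $W_0=0$ and $W_{j+1}=W_j-\mathcal RE_h(W_j)$. The iterates are real and have the required parities. Apply (16) along the segment from $W_j$ to $W_{j+1}$. As long as both are $O(h^2)$, we obtain
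$$
\|E_h(W_{j+1})\|_{\tau-2\delta}\le Ch^2\delta^{-11}\|E_h(W_j)\|_\tau.\tag{17}
$$
Since $\|E_h(0)\|_1=O(h^2)$, a first step with $\delta=1/4$ gives
$$
\|W_1\|_{1/2}\le C_1h^2,\qquad \|E_h(W_1)\|_{1/2}\le C_1h^4 .
$$

In all later steps take $\delta=h^{1/6}$. The factor in (17) is then $Ch^{1/6}$, which is below $e^{-16}$ for small $h$. Inductively, the later increments sum to at most $C\delta^{-7}h^4=o(h^2)$. Hence $\|W_j\|\le2C_1h^2$ throughout, and the smallness assumptions of (16) remain valid.

We can make at least $1/(16\delta)$ such steps while keeping $\tau\ge1/4$. The last iterate satisfies
$$
\|W\|_{1/4}\le2C_1h^2,\qquad \|E_h(W)\|_{1/4}\le C_1h^4\exp(-h^{-1/6}).\tag{18}
$$
Cauchy's estimates and Lemma 4 complete the proof, with the factor $h^4$ absorbing the constants. ∎

*Remark.* Theorem 6 applies to every analytic system (6) with $\beta'(0)\neq0$, and in particular to the cart-pendulum on a sloping track. Along the closed loop, $(q_{k-1},\Delta q_{k-1}/h)$ is a near-identity function of $z_{k-1}$. The input in (3) is therefore a function of the positions $(q_{k-1},q_k)$.

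## V. Long-Time Stabilization

It was suggested in [5] that the bounded oscillations seen in undamped simulations reflect the energy behavior of variational integrators. For the corrected feedback, such behavior follows from (10).

**Theorem 7.** *In addition to the hypotheses of Theorem 6, suppose that $\tilde H=\frac12\tilde g(v,v)+\tilde V(q)-\tilde V(0)$ has a nondegenerate extremum at $0$. Then there are a ball $\mathcal O$ about $0$, a constant $c>0$, and functions $H_h=|\tilde H|+O(h^2)$ with the following property for small $h$. Every closed-loop motion with $z_0\in\mathcal O$ and $H_h(z_0)\le c$ stays in $\mathcal O$ and satisfies*
$$
|H_h(z_k)-H_h(z_0)|\le kh\exp(-h^{-1/6})\qquad\text{for}\quad kh\le c\exp(h^{-1/6}).
$$

*Proof.* Let $H_h=\pm(v\cdot\Lambda_v-\Lambda-\tilde V(0))\circ\Psi^{-1}$, with the sign of $\tilde H$. The flow $\varphi_t$ conserves the energy of $\Lambda$. By (10) and (18), one step from a point of a small ball $\mathcal O$ changes $H_h$ by at most $h\exp(-h^{-1/6})$.

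Choose $c$ so that $H_h>3c$ on $\mathcal O\setminus\frac12\mathcal O$ for small $h$. A state in $\mathcal O$ with $H_h\le2c$ lies in $\frac12\mathcal O$. Its successor is $O(h)$ away and so lies in $\mathcal O$. The claim follows by induction on $k$. ∎

*Remark.* For the sampled plant, Theorems 6 and 7 describe the mechanical system itself under a piecewise constant input, with no numerical model in between.

## VI. The Pendulum on a Cart

For the inverted pendulum on a cart, on a track of slope $|\psi|<\pi/2$, the data in (6) are
$$
\alpha=ml^2,\qquad \beta=ml\cos(\phi-\psi),\qquad \gamma=M+m .
$$
The potential $V_1$ is a positive multiple of $\cos\phi$, and $V_2$ is linear. We take $V_\varepsilon=-\varepsilon y^2/2$ and assume (8).

The *operating range* is the interval $I$ of values of $x$ for which $|\phi-\psi|<\pi/2$ and $\mu<\mu_c$. On it $\tilde g$ is negative-definite. It always contains the point $x_*$ corresponding to $\phi=\psi$, where $\beta'=0$ and nondegeneracy fails. On a level track this point is the equilibrium itself. Matching to all orders nevertheless extends across it.

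**Theorem 8.** *Consider the midpoint or the sampled cart-pendulum plant, with the controlled Lagrangian just described. For every integer $p$ and every compact set of states with $x\in I$, there are a discrete controlled Lagrangian and a feedback for which $w_k=O(h^p)$ on that set.*

*Proof.* Write $(\xi,\eta)=(\dot x,\dot y)$. Let $\mathcal P$ be the algebra of polynomials in $(y,\xi,\eta)$ with coefficients analytic in $x\in I$. We first show that $\mathcal M$ maps the even part of $\mathcal P$ onto itself.

The accelerations of (7) are $a=-\theta\xi^2+a_0$ and $b=\theta\xi^2/\nu+b_0$, where
$$
\theta=\frac{\partial_x\mu}{2(\mu-\mu_c)},\qquad a_0=-\frac{\partial_xV_1+\varepsilon y/\nu}{\mu-\mu_c},\qquad b_0=\frac{\varepsilon y-a_0}{\nu}.
$$
Since $\mu=\alpha/(m^2l^2-(x-x_*)^2)$, the only zero of $\theta$ in $I$ is $x_*$, and it is simple.

Write $\mathcal M=\mathcal M_0+\mathcal M_1$ with $\mathcal M_1=(a_0\partial_\xi+b_0\partial_\eta)\partial_\xi$. Then $\mathcal M_0$ preserves the degree in the velocities, and $\mathcal M_1$ lowers it by two. For $K=\sum_jK_j\xi^j\eta^{d-j}$ and $R=\sum_jR_j\xi^j\eta^{d-j}$, the equation $\mathcal M_0K=R$ reads
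$$
(j-1)\Big[\partial_xK_j-j\theta K_j+\frac{d-j+1}{\nu}\,\theta K_{j-1}\Big]+(j+1)\partial_yK_{j+1}=R_j,\tag{19}
$$
where $0\le j\le d$ and $K_{-1}=K_{d+1}=0$.

For $d\ge4$ we solve (19) in four steps.

1. The equation $j=1$ is solved by $K_2=\frac12\int_0^yR_1$.
2. The equations $j\ge3$ form a linear ordinary differential system in $x$ for $K_3,\dots,K_d$, on polynomials in $y$ of bounded degree. Solve it on $I$, with initial data chosen so that $\partial_xK_2+3\partial_yK_3=R_2$ at $x=x_*$.
3. The equation $j=2$ now prescribes $\theta K_1$ as a function vanishing at $x_*$. This determines $K_1\in\mathcal P$.
4. The equation $j=0$ gives $K_0$ by integration in $x$.

For $d=2$ there is no $K_3$. Suppose, however, that the polynomial
$$
\Theta(R)=(\partial_xR_1-2\partial_yR_2)\big|_{x=x_*}
$$
vanishes. Then $K_2=\frac12\int_0^yR_1+(x-x_*)R_2(x_*,0)$ solves the equation $j=1$ and satisfies $\partial_xK_2=R_2$ at $x_*$. Steps 3 and 4 apply as before. For $d=0$ only step 4 is needed.

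The condition $\Theta=0$ can be arranged by means of the kernel of $\mathcal M_0$ in degree four. Given a polynomial $\chi(y)$, carry out the four steps with $d=4$, $R=0$, $K_3(x_*,y)=0$, and $K_4(x_*,y)=\chi$. Then $K_2=0$, and the equation $j=3$ gives $\partial_xK_3=-2\chi'$ at $x_*$. The coefficients of $\xi\eta$ and $\xi^2$ in $\mathcal M_1K$ are $6a_0K_3$ and $12a_0K_4+3b_0K_3$. Hence
$$
\Theta(\mathcal M_1K)=-12a_*\chi'-24(a_*\chi)',\qquad a_*(y)=a_0(x_*,y).
$$
The function $a_*$ is affine, with slope $a_*'\ne0$ because $\varepsilon\ne0$. In the basis $y^i$, this operator on $\chi$ is triangular with diagonal entries $-(36i+24)a_*'$. It is therefore onto the polynomials.

To solve $\mathcal MK=R$, descend through the even degrees down to four. Then add a kernel element of degree four so that the remainder of degree two has $\Theta=0$. Finally solve in degrees two and zero. This proves surjectivity.

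For both plants, the Taylor coefficients of $f_h$ in $h$ are polynomials in $u$ over $\mathcal P$. Indeed, they arise from the data by sums, products, derivatives, and inversion of matrices that depend only on $x$. For the same reason, if $W=\sum_{1\le i<j}h^{2i}W^{(i)}$ has coefficients in $\mathcal P$, so does the Taylor series of $E_h(W)$.

Suppose that $E_h(W)=h^{2j}E^{(j)}+O(h^{2j+2})$, as holds for $j=1$ and $W=0$. By (11), (12), and surjectivity, the equation $\mathcal DW^{(j)}=-E^{(j)}$ has a solution over $\mathcal P$ with the required parities. Adding $h^{2j}W^{(j)}$ reduces the defect to $O(h^{2j+2})$ on compact sets. Induction and Lemma 4 finish the proof. ∎

*Remark.* The corrections do not depend on the compact set. Each is obtained from finitely many linear ordinary differential equations in the pendulum angle.

## VII. Obstructions to Discrete Matching

We now consider the variational plants $\ell=L+h^2P$, with $P$ an even polynomial in $(q,v)$. Like the midpoint plant, they are symmetric and second-order accurate. We call the force *unavoidable* if
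$$
\liminf_{h\to0}\,h^{-3}\sup_{\mathcal O}|w_k|>0
$$
for every discrete controlled Lagrangian, every bounded feedback, and every sufficiently small neighborhood $\mathcal O$ of $0$.

We first derive a necessary condition for avoiding the force. Write $q_k=q$ and $q_{k\pm1}=q\pm hv+\frac12h^2\mathbf a$. The discrete Euler–Lagrange expression of $hK(q_{k+1/2},\Delta q_k/h)$ is $-h\,\mathcal E_h[K]$, where
$$
\mathcal E_h[K]=\frac{K_v(z_+)-K_v(z_-)}h-\frac{K_q(z_+)+K_q(z_-)}2,\qquad z_\pm=\Big(q\pm\frac h2v+\frac{h^2}4\mathbf a,\ v\pm\frac h2\mathbf a\Big).
$$
This expression is smooth and even in $h$, and equals $\mathcal E_0[K]$ at $h=0$. For $Z\in\mathcal U$, equations (3) and (5) give
$$
-h^{-1}\langle w_k,\lambda Z\rangle=\langle\mathcal E_h[\tilde\ell_h],\lambda Z\rangle-\langle\mathcal E_h[L+h^2P],Z\rangle.\tag{20}
$$
By (4), the right-hand side is $O(h^2)$. This accounts for the order $h^3$ of the force in [5].

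Suppose that $w_k=o(h^3)$ on $\mathcal O$ along a sequence $h\to0$. By the Arzelà–Ascoli theorem, along a subsequence $h^{-2}(\tilde\ell_h-\tilde L)$ converges locally, with all derivatives, to a smooth function $K$.

Start a motion at any $z_{k-1}=z\in\mathcal O$. The inputs are bounded, so $(q,v)\to z$ and $\mathbf a$ is bounded. Since $w_k/h\to0$, the vector $\mathbf a$ tends to the acceleration of $\Gamma$. Dividing (20) by $h^2$ and passing to the limit, we obtain
$$
\langle\mathcal E[K],\lambda Z\rangle-\langle\mathcal E[P],Z\rangle=R_Z,\qquad Z\in\mathcal U,\tag{21}
$$
where the analytic function $R_Z$ is independent of $K$ and $P$. Thus *the force is unavoidable unless (21) has a smooth solution $K$ near $0$.*

**Theorem 9.** *Let $r\ge2$, and suppose that $\lambda Z$ is not a multiple of $Z$ for some $Z\in\mathcal U_0$. Let $d\ge12n$. Then the force is unavoidable for all even polynomials $P$ of degree at most $d$ outside a proper affine subspace.*

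*Proof.* Choose independent sections $Z_1,Z_2$ of $\mathcal U$ such that $\lambda Z_1$ is not a multiple of $Z_1$ at $0$. There is a covector $\vartheta\in T_0^*Q$ that annihilates $Z_1$ but neither $\lambda Z_1$ nor $Z_2$.

Regard (21), for $Z_1$ and $Z_2$, as two second-order equations in the two unknowns $(K,P)$. Fix $z=(0,v)$ with $v^1\ne0$. At the covector $\omega=\vartheta'\,dq+\vartheta\,dv$, the principal symbol is
$$
\omega(\Gamma)\begin{pmatrix}\vartheta(\lambda Z_1)&-\vartheta(Z_1)\\ \vartheta(\lambda Z_2)&-\vartheta(Z_2)\end{pmatrix}.
$$
Since $v\neq0$, we can choose $\vartheta'$ so that $\omega(\Gamma)\ne0$. The symbol is then invertible.

Take linear coordinates on $TQ$ whose first member $t$ satisfies $dt=\omega$. Near $z$ the system can be solved for $\partial_t^2K$ and $\partial_t^2P$. By repeated differentiation, the $j$-jet at $z$ of any smooth solution is an affine function of those of its entries that involve at most one $t$-derivative. There are fewer than $4\binom{j+2n-1}{2n-1}$ such entries. For $j=6n$ this bound equals $\binom{j+2n}{2n}$, the dimension of the space of $j$-jets of one function. Solvability near $z$ therefore confines the $6n$-jet of $P$ to a proper affine subspace.

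The even functions $q^i$ and $v^1v^i$ are local coordinates at $z$. Hence even polynomials of degree at most $12n$ realize every $6n$-jet there. It follows that the polynomials $P$ for which (21) is solvable near $z$ lie in a proper affine subspace.

Now let $z$ run through a sequence tending to $0$. The polynomials for which (21) is solvable near $0$ lie in a countable union of proper affine subspaces. By linearity they form an affine subspace or the empty set, and in the first case that subspace is proper. ∎

*Remark.* The hypothesis on $\lambda$ is what we mean by nontrivial kinetic shaping. It holds for every design whose energy has a nondegenerate extremum at $0$, provided that $Z(ZV)(0)\le0$ for some unactuated field with $Z(0)\neq0$. Indeed, (4) gives $ZV=(\lambda Z)\tilde V$. If $\lambda Z=cZ$ at $0$, then $Z(ZV)=c\tilde V''(Z,Z)$ and $g(Z,Z)=c\,\tilde g(Z,Z)$ there, which forces $Z(ZV)(0)>0$. In particular, Theorem 9 covers all such designs for an inverted spherical pendulum on an actuated base.

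Finally, nondegeneracy cannot be omitted from Theorem 6. The counterexample has constant $\beta$, the case in which the midpoint plant has no residual force.

**Theorem 10.** *In (6) and (7), let $\beta$ be a nonzero constant, let $V_1$ and $V_\varepsilon$ be quadratic, and let $V_2$ be linear. Assume (8), and suppose that the two closed-loop frequencies are commensurable. Then the force is unavoidable for some even polynomial $P$.*

*Proof.* The field $\Gamma$ is linear, its orbits are periodic, and its accelerations do not depend on the velocities. We have $\mathcal E_h[L]=g\mathbf a+dV(q+h^2\mathbf a/4)$, and similarly for $\tilde L$. So $R_Z$ does not depend on the velocities either.

In the coordinates $(x,y)$ we have $Y=\partial_x$ and $Z=\partial_x+c\,\partial_y$, with $c=\mu_c-1/\nu>0$. The $\xi$-derivative of (21) is
$$
\Gamma\big(K_{\xi\xi}-P_{\xi\xi}-cP_{\xi\eta}\big)=c\,(P_{x\eta}-P_{y\xi}).\tag{22}
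$$

Let $A_j=\omega_j\hat q_j+i\hat v_j$, $j=1,2$, be the complex amplitudes of the normal modes. Let $m_1\omega_1=m_2\omega_2$ with positive integers $m_1,m_2$. Then $J=\operatorname{Im}(A_1^{m_1}\bar A_2^{m_2})$ is a nonzero odd polynomial first integral.

Like every nonzero operator with constant coefficients, $\partial_x\partial_\eta-\partial_y\partial_\xi$ is onto the polynomials. It also reverses parity, so $P_{x\eta}-P_{y\xi}=J$ for some even $P$. Integrating (22) over a small periodic orbit on which $J\neq0$ gives a contradiction. ∎

*Remark.* Commensurable frequencies do occur, because their ratio varies continuously with $V_\varepsilon''(0)$ and tends to zero with it.

## VIII. Conclusions

For a prescribed symmetric, reversible discretization of an analytic system, the need for a residual force depends on the degree of underactuation. With one unactuated direction and a nondegenerate matching, the force can be removed locally up to an error $\exp(-h^{-1/6})$. With two or more and nontrivial kinetic shaping, it persists at order $h^3$ for almost all of the plants in Theorem 9.

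We have not determined whether the remainder in Theorem 6 can be made exactly zero, and we do not claim that the exponent $1/6$ is optimal. Theorem 9 does not decide the case of any particular plant, such as the unperturbed midpoint rule for the spherical pendulum. For that purpose, (21) provides a necessary condition.

## References

[1] D. Auckly, L. Kapitanski, and W. White, Control of nonlinear underactuated systems, *Comm. Pure Appl. Math.* 53 (2000), 354–369.

[2] M. Barbero-Liñán, M. Farré Puiggalí, S. Ferraro, and D. Martín de Diego, The inverse problem of the calculus of variations for discrete systems, arXiv:1708.04123.

[3] A. M. Bloch, D. E. Chang, N. E. Leonard, and J. E. Marsden, Controlled Lagrangians and the stabilization of mechanical systems II: Potential shaping, *IEEE Trans. Automat. Control* 46 (2001), 1556–1571.

[4] A. M. Bloch, M. Leok, J. E. Marsden, and D. V. Zenkov, Controlled Lagrangians and stabilization of the discrete cart-pendulum system, *Proc. IEEE Conf. Decision and Control*, 2005.

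[5] A. M. Bloch, M. Leok, J. E. Marsden, and D. V. Zenkov, Controlled Lagrangians and potential shaping for stabilization of discrete mechanical systems, *Proc. IEEE Conf. Decision and Control*, 2006; arXiv:math/0602590.

[6] A. M. Bloch, M. Leok, J. E. Marsden, and D. V. Zenkov, Controlled Lagrangians and stabilization of discrete mechanical systems, *Discrete Contin. Dyn. Syst. Ser. S* 3 (2010), 19–36.

[7] A. M. Bloch, N. E. Leonard, and J. E. Marsden, Controlled Lagrangians and the stabilization of mechanical systems I: The first matching theorem, *IEEE Trans. Automat. Control* 45 (2000), 2253–2270.

[8] P. Chartier, E. Hairer, and G. Vilmart, Numerical integrators based on modified differential equations, *Math. Comp.* 76 (2007), 1941–1953.

[9] M. Farré Puiggalí and T. Mestdag, The inverse problem of the calculus of variations and the stabilization of controlled Lagrangian systems, arXiv:1602.01673.

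[10] B. Gharesifard, Stabilization of systems with one degree of underactuation with energy shaping, a geometric approach, arXiv:1002.2135.

[11] L. Grüne, K. Worthmann, and D. Nešić, Continuous-time controller redesign for digital implementation: a trajectory based approach, *Automatica* 44 (2008), 225–232.

[12] P. Kotyczka and T. Thoma, Symplectic discrete-time energy-based control for nonlinear mechanical systems, *Automatica* 133 (2021), 109842.

[13] J. E. Marsden and M. West, Discrete mechanics and variational integrators, *Acta Numerica* 10 (2001), 357–514.

[14] M. Mattioni, A. Moreschini, S. Monaco, and D. Normand-Cyrot, On feedback passivation under sampling, arXiv:2103.10078.

[15] A. I. Neishtadt, The separation of motions in systems with rapidly rotating phase, *J. Appl. Math. Mech.* 48 (1984), 133–139.

[16] L. V. Ovsyannikov, A singular operator in a scale of Banach spaces, *Soviet Math. Dokl.* 6 (1965), 1025–1028.
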